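# Logarithmic Diversity Is Necessary and Sufficient: How Token Embeddings Shape the Shortcut-to-Induction Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawata et al. studied a single-layer transformer trained by two gradient steps on a copying task with $M$ trigger tokens. It learns an induction head, rather than a positional shortcut, only if the max-sum ratio of the training lengths is $O(1/M)$, which requires $\Omega(M)$ distinct lengths. We determine how far this requirement can be lowered by changing only the token embedding. For random embeddings of dimension $d$, we prove a sharp threshold of order $1/M+1/d$. For a vocabulary of size $N$, it follows that $O(\log N)$ lengths and $N\,\mathrm{polylog}\,N$ samples suffice for exact out-of-distribution (OOD) generalization, even with polynomially many triggers. We then prove a matching lower bound: every non-degenerate unit-norm embedding chosen independently of the triggers, in any dimension, needs $\Omega(\min\{M,\log N\})$ lengths. With a fixed number $K$ of short lengths, the best achievable OOD error is $e^{-\Theta(K)}$. Finally, for a sufficiently large vocabulary, every such embedding has a worst-case trigger set on which the $1/M$ threshold cannot be improved.

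## 1 Introduction

An induction head continues $[A,B,\dots,A]$ with $B$ by finding the earlier occurrence of $A$ [E+21, O+22]. If the location of $B$ is predictable during training, attention can instead memorize that location. Kawata, Song, Bietti, Nishikawa, Suzuki, Vaiter and Wu [K+25] quantified this competition. In their model, variety in the sequence length weakens the shortcut, while variety in the trigger weakens the induction head. With $M$ triggers, the induction head wins only with $\Omega(M)$ training lengths, and the cheapest successful distribution has mean squared context length $\Theta(M^2)$.

**Motivation.** Read literally, this says that contexts must be as long as the list of tokens that can act as triggers. However, the analysis uses one-hot token embeddings, for which learning one trigger gives no information about another. Language models embed their vocabulary in far fewer dimensions. This suggests a question.

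> *What is the least length diversity that yields an induction head, when the token embedding is chosen as well as possible?*

### 1.1 Our Contributions

We keep the task, architecture, positional encoding, training algorithm and learning rates of [K+25], and vary the token embedding.

**Main Findings.**

- **Width caps the required diversity.** For random embeddings with $d\gtrsim\log N$, the threshold has order $1/M+1/d$. We find its exact constant when $d\gg\log N$ (Theorem 4) and give a finite-sample version (Theorem 5).
- **No embedding beats the logarithm.** For a random trigger set, every admissible embedding fails once the max-sum ratio exceeds $C(1/M+1/\log N)$ (Theorem 6).
- **Worst-case triggers remove the gain.** If $M\le N^{1/30}$, every admissible embedding has a trigger set on which it fails above $C/M$ (Theorem 7).
- **Error falls exponentially with diversity.** With $K$ short lengths, the optimal OOD error is $e^{-\Theta(K)}$ as $M\to\infty$ (Theorem 9). The one-hot error tends to one in this limit.

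For $M\ge\log N$, the requirements for exact generalization compare as follows.

| | One-hot [K+25] | Random, $d\asymp\log N$ | Any admissible embedding |
|---|---|---|---|
| Number of lengths | $\Theta(M)$ | $O(\log N)$ | $\Omega(\log N)$ |
| Mean squared length | $\Theta(M^2)$ | $O(\log^2N)$ | $\Omega(\log^2N)$ |
| Samples | guarantee needs $\gtrsim N^5/M^2$ | $O(N\log^8N)$ | $\Omega(N)$ |

### 1.2 Related Works

The closest work is [K+25]. Our gradient computation extends theirs, and our test sequences adapt the constant-filler sequence in their failure proof. The task, and the view of early gradients as sums of outer products of random embeddings, come from Bietti et al. [B+23]; see also [ORST23]. Non-orthogonal embeddings are known to increase storage capacity [NLB25]. Vural et al. [VBSW26] show that a smaller dimension makes a factual recall task harder to learn. Their task has no positional shortcut, and for length diversity we find the opposite dependence on dimension.

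Competition between positional and semantic attention also appears in [CBKZ24]. Gonon et al. [GCB26] analyze matching with Gaussian tokens, in a task designed to exclude shortcuts. Sagawa et al. [SRKL20] show that overparameterization can increase reliance on spurious features, through a different mechanism. Our lower bound uses the classical volume estimate for covering an ellipsoid.

## 2 Problem Setting

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_*$ for the nuclear norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. "With high probability" means with probability $1-o(1)$ as $N\to\infty$.

### 2.1 Data Generating Process

**Definition 1 (Data, after [K+25]).** Fix a trigger set $\mathcal T\subset[N]$ of size $M$. A sequence of shape $(\ell_1,\ell_2)$, with $\ell_1,\ell_2\ge1$ and $T=\ell_1+\ell_2+3<L$, is
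$$z_{1:T}=(\underbrace{*,\dots,*}_{\ell_1},\,w,\,o,\,\underbrace{*,\dots,*}_{\ell_2},\,w).$$
The trigger $w$ is uniform on $\mathcal T$. The label $o$ and the fillers $*$ are independent and uniform on $[N]\setminus\mathcal T$. A training sequence has shape $(\ell,\ell)$ with probability $q_\ell$, and its length is then $T_\ell=2\ell+3$.

A model is *correct* on a sequence if $o$ is the unique maximizer of its output logits. It *generalizes OOD* if it is correct on every sequence of every shape.

### 2.2 Embeddings and Gradient-based Training

**Definition 2 (Admissible embedding).** An embedding consists of unit vectors $\phi_1,\dots,\phi_N\in\mathbb R^d$, where $d$ is arbitrary. It is *admissible* if $\|N^{-1}\sum_z\phi_z\|\le0.99$.

Unit norm keeps tokens and positions on the same scale, as in [K+25]. Admissibility only excludes vocabularies that are nearly collapsed to a point.

Let $p_t\in\mathbb R^L$ be one-hot and set $\phi_{z_0}=0$. The inputs, attention scores, attention weights and output logits are
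$$x_t=(p_t,\phi_{z_t},\phi_{z_{t-1}}),\qquad s_t=x_t^\top W_{KQ}x_T,\qquad \alpha=\mathrm{Softmax}(s),\qquad f=W_V\sum_t\alpha_tx_t\in\mathbb R^N .$$
The one-hot choice $\phi_z=e_z$ gives the model of [K+25].

**Algorithm 1 ([K+25]).** Start from $W_V=0$ and $W_{KQ}=0$. Take one gradient step on the cross-entropy loss in $W_V$, with rate $\eta_V$. Then take one step in $W_{KQ}$, with rate $\eta_{KQ}>0$.

Gradients are population gradients unless stated otherwise.

**Assumption 1.** We have $M\to\infty$, $M=o(N^{1/3})$, $L\le\mathrm{poly}(N)$ and $0<\eta_V\le1$. Training lengths satisfy $\ell\ge4$ and $T_\ell\le T_{\max}<L$, where $MT_{\max}=o(\sqrt N)$.

This assumption holds throughout. Its bound on $T_{\max}$ is stricter than the one in [K+25], but our optimal distributions use only logarithmic lengths. The *standard rates* are those of [K+25], namely $\eta_V\eta_{KQ}\gtrsim N^3M^{-3}\log N$.

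## 3 Main Result: The Optimal Diversity Threshold

### 3.1 Positional Shortcut vs. Induction Head at Finite Width

**Definition 3 (Max-sum ratio).** Let
$$a=\sum_\ell\frac{q_\ell}{T_\ell},\qquad \pi_\ell=\frac{q_\ell}{aT_\ell},\qquad \rho=\max_\ell\pi_\ell,\qquad \tau=\sum_\ell\frac{\pi_\ell}{T_\ell}.$$

The ratio in [K+25] uses $\ell$ in place of $T_\ell$, and is within a factor $11/8$ of $\rho$. We have $\tau\le1/11$, and Cauchy–Schwarz gives $\tau\le\sqrt\rho$.

**Theorem 4 (Random embeddings).** *For each $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. Fix $\mathcal T$, let $d\ge C_\epsilon\log N$, and draw the $\phi_z$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Use the standard rates, and put*
$$\rho_*=\frac{1-2\tau}{M}+\frac{1-4\tau}{d}.$$
*With high probability, the following hold for all $q$.*

- *If $\rho\le(1-\epsilon)\rho_*$, the trained model generalizes OOD.*
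- *If $\rho\ge(1+\epsilon)\rho_*$, it does not.*

Write $\lambda=1/M+1/d$, so that $\frac7{11}\lambda\le\rho_*\le\lambda$. The $\Theta(1/M)$ law is thus the wide regime $d\gtrsim M$.

**Theorem 5 (Finite samples).** *For each $q$, Theorem 4 remains true when the two steps use independent batches of sizes*
$$n_V=\omega\big(N\log N/(a^4\lambda^2)\big),\qquad n_{KQ}=\omega\big(1/(a^2\lambda^2)\big).$$
*For every embedding, OOD generalization requires $n_V\ge N-M-1$.*

### 3.2 Lower Bounds for Every Embedding

A structured embedding might do better than a random one, for example by using a few coordinates for matching and many for decoding. The next theorem shows that it can gain at most a constant factor.

**Theorem 6 (Random trigger set).** *Fix any admissible embedding, and draw $\mathcal T$ uniformly among sets of size $M$. With high probability, OOD generalization fails for all learning rates and all $q$ with*
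$$\rho\ge C\Big(\frac1M+\frac1{\log N}\Big).$$

Drawing $\mathcal T$ at random expresses that the embedding does not know which tokens are triggers. Otherwise it could simply mark them. At the other extreme, one can ask that a single embedding serve every trigger set. Then one-hot vectors are optimal up to constants.

**Theorem 7 (Worst-case trigger set).** *Let $M\le N^{1/30}$, with $N$ sufficiently large. Every admissible embedding has a trigger set of size $M$ on which OOD generalization fails for all learning rates and all $q$ with $\rho\ge C/M$.*

### 3.3 Mechanism of Algorithm Selection

We describe the main terms informally; Lemma 12 gives the full formula. At a test length $T_\ell$, the shortcut adds $\pi_\ell$ to the normalized scores of positions $\ell+2$ and $\ell+3$. The induction head adds
$$\phi_{z_{t-1}}^\top\Gamma\phi_w,\qquad \Gamma=\frac1M\sum_{j\in\mathcal T}\phi_j\phi_j^\top .$$

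**Overlap shares the signal.** At the correct position, this term equals $M^{-1}\sum_j\langle\phi_j,\phi_w\rangle^2$. The trigger $w$ contributes $1/M$. The other triggers contribute nothing for one-hot vectors, but about $1/d$ in total for random vectors.

**The trace limits the gain.** The matrix $\Gamma$ has trace one in every dimension. Its image of the unit ball therefore has only $e^{O(1/\rho)}$ distinguishable points at resolution $\rho$. If this number is much smaller than $N$, some fillers look like the trigger to the attention head, and the shortcut decides between them.

### 3.4 Tradeoff between Context Length and OOD Error

As in [K+25], we measure the cost per sample by $\mathbb E[T^2]$. Let $q^K$ be the distribution with $q_\ell\propto T_\ell$ on $\{4,\dots,K+3\}$. It is the analogue of their optimal linear distribution, and has $\rho=1/K$.

**Corollary 8 (Optimal cost).** *Let $\mathcal T$ be uniformly random, $K_*=\min\{M,\log N\}$ and $L\ge CK_*$. Among admissible embeddings and distributions that generalize OOD with high probability, the least number of lengths is $\Theta(K_*)$ and the least cost is $\Theta(K_*^2)$. Both are attained by $q^K$ with $K\asymp K_*$ and $d\asymp\log N$. For this choice, $n_V=N\log^8N$ and $n_{KQ}=\log^5N$ suffice.*

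When $M$ is polynomial in $N$, almost no trigger appears in the key-query batch, yet the head works for all of them.

Now allow a small error. Let $\mathrm{Err}(\phi,\mathcal T)$ be the largest error probability over all shapes, with tokens drawn as in Definition 1. Let $\mathrm{Err}^*_N$ be the infimum of $\mathbb E_{\mathcal T}\mathrm{Err}(\phi,\mathcal T)$ over admissible embeddings and learning rates.

**Theorem 9 (Optimal error).** *Fix $L$ and $q$, and choose $\ell_*$ with $\pi_{\ell_*}=\rho$. Then*
$$e^{-C\ell_*/\rho}\le\liminf_{N\to\infty}\mathrm{Err}^*_N\le\limsup_{N\to\infty}\mathrm{Err}^*_N\le Le^{-c/\rho}.$$
*In particular, for $q^K$ with $K$ large and $L\le\mathrm{poly}(K)$, both limits are $e^{-\Theta(K)}$.*

## 4 Conclusion

Linear growth of the required diversity with the number of triggers is a property of wide embeddings and of worst-case trigger sets. For embeddings chosen independently of the triggers, the optimal requirement is $\Theta(\min\{M,\log N\})$.

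Our lower bounds concern Algorithm 1 with frozen embeddings and one-hot positions. We do not know whether they persist under longer training or with learned embeddings. The best constant in front of $\log N$ also remains open.

## A Preliminaries

For $A\subset[N]$, let $m_A$ and $\Gamma_A$ be the averages of $\phi_z$ and $\phi_z\phi_z^\top$ over $z\in A$. Put $F=[N]\setminus\mathcal T$ and
$$m=m_{[N]},\quad \Sigma=\Gamma_{[N]}-mm^\top,\quad \sigma^2=\operatorname{tr}\Sigma,\quad S=\Sigma/\sigma^2,\quad H=(I+S)\Sigma .$$
Admissibility gives $\sigma^2\ge0.01$. Also $\|S\|\le1$ and $\|H\|_*\le2$.

Besides the scalar Hoeffding and Bernstein inequalities, we use two standard facts.

- **(F1)** An $n\times d$ matrix of independent uniform signs has norm at most $C(\sqrt n+\sqrt d)$ with probability at least $1-2e^{-d}$ [V18, Theorem 4.4.5].
- **(F2)** Let $X_1,\dots,X_n$ be i.i.d. Euclidean vectors with $\|X_i\|\le b$ and $\mathbb E\|X_i\|^2\le v$. With probability at least $1-2e^{-s}$, their average is within $C(\sqrt{vs/n}+bs/n)$ of its mean [P94].

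**Lemma 10 (Partition).** *For any matrix $B$ and $\epsilon>0$, the unit ball splits into at most $\exp(3\|B\|_*/\epsilon)$ cells, such that $\|B(x-x')\|\le4\epsilon$ whenever $x,x'$ share a cell.*

**Proof.** Singular directions with singular value at most $\epsilon$ contribute at most $2\epsilon$ to this distance. In the other directions, the image of the ball is an ellipsoid $\mathcal E$ with semiaxes $\sigma_i>\epsilon$. Take a maximal $\epsilon$-separated subset of $\mathcal E$. The open balls of radius $\epsilon/2$ around its points are disjoint and lie in $\frac32\mathcal E$. Comparing volumes, the subset has at most $\prod_i(3\sigma_i/\epsilon)\le\exp(3\|B\|_*/\epsilon)$ points. Its nearest-point cells in $\mathcal E$ have diameter at most $2\epsilon$. Take their preimages. ∎

## B Population Gradients for a General Embedding

Let $\bar x=T^{-1}\sum_tx_t$ and $\mu=\mathbb E\bar x$, and put
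$$\beta=\frac{\eta_Va}{N-M},\qquad \Lambda=\eta_{KQ}\beta a\sigma^2 .$$
Under the standard rates, $\Lambda\gtrsim N^2\log N/(M^3T_{\max}^2)=\omega(M\log N)$.

### B.1 Value Matrix

**Lemma 11.** *Row $k$ of the trained $W_V$ is*
$$\beta\,(0,\phi_k-m_F,\phi_k-m_F)+\beta\frac{M}{Na}\mu\quad(k\in F),\qquad\qquad -\beta\frac{N-M}{Na}\mu\quad(k\in\mathcal T).$$

**Proof.** We have $W_V=\eta_V\mathbb E[(e_o-\mathbf 1/N)\bar x^\top]$. The label enters $x_{\ell+2}$ through the second block and $x_{\ell+3}$ through the third. Hence $\mathbb E[\bar x\mid o=k]=\mu+a(0,\phi_k-m_F,\phi_k-m_F)$ for $k\in F$. Substitution gives both formulas. ∎

In particular, setting $\alpha_{T+1}=0$, for any $o,u\in F$ we have
$$f_o-f_u=\beta\sum_{t=1}^T(\alpha_t+\alpha_{t+1})\langle\phi_o-\phi_u,\phi_{z_t}\rangle. \tag{B.1}$$

### B.2 Key-Query Matrix

For a training length $\ell$ and a trigger $j$, write $\chi_j=\phi_j-m$ and define
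$$\begin{aligned}
b_\ell(t)&=\mathbb I(t\in\{\ell+2,\ell+3\})-\tfrac2{T_\ell}\mathbb I(t\le T_\ell),\\
\kappa_2(\ell,j)&=-\tfrac4{T_\ell}\chi_j+S\big[(1-\tfrac3{T_\ell})\chi_j-(2-\tfrac5{T_\ell})m\big],\\
\kappa_3(\ell,j)&=(1-\tfrac2{T_\ell})\chi_j+\tfrac2{T_\ell}m-S\big[\tfrac3{T_\ell}\chi_j+(2-\tfrac5{T_\ell})m\big].
\end{aligned}$$

**Lemma 12 (Attention scores).** *For an admissible embedding, consider a test sequence with length $T$, trigger $w$ and $y=z_{T-1}$. Uniformly in the embedding, the trigger set, $q$ and the sequence,*
$$s_t/\Lambda=P_t+U_t+o(1/M),$$
*where*
$$P_t=\sum_\ell\pi_\ell\big(\mathbb I(T_\ell=T)+\theta\big)b_\ell(t),\qquad \theta=\langle m_{\mathcal T},\phi_w\rangle+\langle m,\phi_y\rangle,$$
*and $U_t=\langle\phi_{z_t},g_2\rangle+\langle\phi_{z_{t-1}},g_3\rangle$ with*
$$g_i=\sum_\ell\frac{\pi_\ell}M\sum_{j\in\mathcal T}\big(\mathbb I(T_\ell=T)+\langle\phi_j,\phi_w\rangle+\langle m,\phi_y\rangle\big)\kappa_i(\ell,j)-2\tau H\phi_y. \tag{B.2}$$

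**Proof.** Until the last step, $T=T_\ell$ is the length of a training sequence, $j$ is its trigger, and bars denote averages over $t$. Differentiating at $W_{KQ}=0$ gives
$$W_{KQ}=\eta_{KQ}\,\mathbb E\Big[\frac1T\sum_t(r_t-\bar r)x_tx_T^\top\Big],\qquad r_t=\langle W_V^\top(e_o-\hat p),x_t\rangle, \tag{B.3}$$
where $\hat p=\mathrm{Softmax}(W_V\bar x)$.

*Step 1: removing small terms.* The rows of $W_V$ sum to zero and have norm $O(\eta_V/N)$. Thus $\|\hat p-\mathbf 1/N\|_1=O(1/N)$ and $\|W_V^\top\hat p\|=O(\eta_V/N^2)$. With $\psi=\phi_o-m_F$, Lemma 11 gives
$$W_V^\top(e_o-\hat p)=\beta(0,\psi,\psi)+O\big(\beta M/(Na)\big).$$
Dropping the remainder changes $W_{KQ}/\Lambda$ by $O(M/(Na^2))=o(1/M)$ in norm. Moments over $F$ and over $[N]$ differ by $O(M/N)$ in norm. We may therefore identify them below, at a further cost of $o(1/M)$.

*Step 2: averaging over the label.* Let $\tilde x_t$ be $x_t$ with the embedding of the label slot replaced by $m$. Let $v_t$ be the sum of the two token blocks of $\tilde x_t$. Then
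$$(r_t-\bar r)/\beta=\langle\psi,v_t-\bar v\rangle+b_\ell(t)\|\psi\|^2 .$$
The difference $x_t-\tilde x_t$ is $(0,\psi,0)$ at $t=\ell+2$, is $(0,0,\psi)$ at $t=\ell+3$, and is zero elsewhere. In particular, $x_T$ does not involve the label. Unit norm gives $\|\psi\|^2=\sigma^2-2\langle\psi,m\rangle$, so $\mathbb E[\|\psi\|^2\psi]=-2\Sigma m$. Consequently,
$$\frac1{\beta\sigma^2}\mathbb E_o\sum_t(r_t-\bar r)x_t=\sum_tb_\ell(t)\tilde x_t+(0,Sh_{\ell+2},Sh_{\ell+3}), \tag{B.4}$$
where $h_t=v_t-\bar v-2(1-\frac2T)m$.

*Step 3: averaging over fillers.* Put $\omega=\phi_{z_{T-1}}-m$, and average over all fillers except $z_{T-1}$. The two token blocks of $\tilde x_t$ become
$$m+\chi_j\mathbb I(t\in\{\ell+1,T\})+\omega\mathbb I(t=T-1),\qquad m\mathbb I(t\ge2)+\chi_j\mathbb I(t=\ell+2)+\omega\mathbb I(t=T).$$
Hence $\bar v$ becomes $2m+(3\chi_j+2\omega-m)/T$. Using $\sum_tb_\ell(t)=0$, expression (B.4) becomes
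$$\Big(b_\ell,\ \ \kappa_2(\ell,j)-\tfrac2T(I+S)\omega,\ \ \kappa_3(\ell,j)-\tfrac2T(I+S)\omega\Big).$$

*Step 4: applying the test query.* Now let $T$ be the test length. The inner product of the training and test queries is $\mathbb I(T_\ell=T)+\langle\phi_j,\phi_w\rangle+\langle m+\omega,\phi_y\rangle$. Multiply by it and average, using $\mathbb E\omega=0$, $\mathbb E\omega\omega^\top=\Sigma$ and $q_\ell/T_\ell=a\pi_\ell$. ∎

We record two consequences. First, since all $\ell\ge4$, the function $\bar b=\sum_\ell\pi_\ell b_\ell$ satisfies
$$\bar b(3)=\bar b(4)=-2\tau\le\bar b(t)\le2\rho\qquad\text{for all }t. \tag{B.5}$$

Second, $\kappa_i(\ell,j)$ is a linear combination of $\phi_j,S\phi_j,m,Sm$, with bounded coefficients that do not depend on $j$. Let $B_{\mathcal T}$ be the matrix formed by stacking
$$\Gamma_{\mathcal T},\quad \Gamma_{\mathcal T}S,\quad H,\quad m_{\mathcal T}^\top,\quad m_{\mathcal T}^\top S,\quad m^\top,\quad m^\top S .$$
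The triangle inequality and (B.2) give, for all tokens $z,z'$,
$$\|B_{\mathcal T}\|_*\le8,\qquad |\langle\phi_z-\phi_{z'},g_i\rangle|\le C\|B_{\mathcal T}(\phi_z-\phi_{z'})\|. \tag{B.6}$$
The matrix $B_{\mathcal T}$ depends on neither $q$ nor the test sequence.

## C Analysis of Random Embeddings

### C.1 Proof of Theorem 4

**Concentration.** Let $\gamma=\sqrt{\log N/d}\le1$ and $\lambda_A=1/|A|+1/d$. With high probability, the following hold for all tokens $u,v$ and both $A\in\{\mathcal T,[N]\}$:

1. $|\langle\phi_u,\phi_v\rangle|\le C\gamma$ if $u\ne v$, and $|\langle m_{\mathcal T},\phi_u\rangle|\le\zeta:=1/M+C\gamma/\sqrt M$.
2. $\|m\|=o(1/(MT_{\max}))$ and $\|\Gamma_A\|\le C\lambda_A$.
3. $\phi_u^\top\Gamma_A\phi_v=\mathbb I(u=v)\big(1/d+\mathbb I(u\in A)/|A|\big)+O(\gamma\lambda_A)$.

Item 1 follows from Hoeffding's inequality and a union bound. Item 2 follows from $\mathbb E\|m\|^2=1/N$, Markov's inequality and (F1). It also shows that the embedding is admissible.

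For item 3, condition on $\phi_u,\phi_v$. For $j\notin\{u,v\}$, the products $\langle\phi_u,\phi_j\rangle\langle\phi_j,\phi_v\rangle$ are independent, with mean $\langle\phi_u,\phi_v\rangle/d$ and subexponential norm $O(1/d)$. By Bernstein's inequality and a union bound, their contribution deviates from its mean by at most
$$\frac Cd\Big(\sqrt{\frac{\log N}{|A|}}+\frac{\log N}{|A|}\Big)\le C\gamma\lambda_A .$$
Each $j\in A\cap\{u,v\}$ contributes $\langle\phi_u,\phi_v\rangle/|A|$. Together with item 1, this proves item 3.

**Scores.** Let $\iota$ denote a quantity of the form $\gamma+o(1)$. It can be made arbitrarily small by increasing $C_\epsilon$ and $N$.

We go through the terms of (B.2). Those containing $m$ have norm $o(1/M)$. The others that contain $S$ have norm $O(\lambda(\lambda+\rho))$, by item 2. What remains of the terms with $\mathbb I(T_\ell=T)$ contributes $O(\rho\zeta)$ to a score. The surviving parts of $g_2$ and $g_3$ are
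$$-4\tau\Gamma_{\mathcal T}\phi_w-2\tau\Gamma_{[N]}\phi_y\qquad\text{and}\qquad(1-2\tau)\Gamma_{\mathcal T}\phi_w-2\tau\Gamma_{[N]}\phi_y .$$
By (B.5) and $\tau\le\sqrt\rho$, we also have $|\theta\bar b(t)|\le C\iota\sqrt{\rho/M}\le C\iota(\rho+\lambda)$. Applying item 3, we obtain, up to a constant independent of $t$,
$$\begin{aligned}
s_t/\Lambda={}&\sum_\ell\pi_\ell\,\mathbb I(T_\ell=T,\ t\in\{\ell+2,\ell+3\})+(1-2\tau)\lambda\,\mathbb I(z_{t-1}=w)-4\tau\lambda\,\mathbb I(z_t=w)\\
&-\frac{2\tau}d\big(\mathbb I(z_t=y)+\mathbb I(z_{t-1}=y)\big)+O\big(\iota(\rho+\lambda)\big).
\end{aligned}\tag{C.1}$$
We have $\Lambda\lambda=\omega(\log N)$ and $L\le\mathrm{poly}(N)$. So if some positions lead all others by $c\epsilon\lambda$ in (C.1), they receive attention $1-o(1)$.

**Readout.** The positional block of $\mu$ is nonnegative. Its token blocks are $(1-2a)m_F+2am_{\mathcal T}$ and $(1-2a)m_F+am_{\mathcal T}$. Lemma 11 therefore gives
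$$\begin{aligned}
f_k/\beta&\le2\|m_F\|/a+3\zeta=o(1)&&(k\in\mathcal T),\\
f_k/\beta&=\textstyle\sum_t\alpha_t\langle\phi_k,\phi_{z_t}+\phi_{z_{t-1}}\rangle+o(1)&&(k\in F).
\end{aligned}\tag{C.2}$$

**Below the threshold.** Ignoring the error term in (C.1), position $\ell_1+2$ scores at least $(1-2\tau)\lambda-2\tau/d=\rho_*$. Every other position scores at most $\rho$. If $\rho\le(1-\epsilon)\rho_*$ and $\iota$ is small, attention concentrates on $\ell_1+2$. By (C.2), $f_o/\beta\ge1-O(\iota)$, while $f_k/\beta\le O(\iota)$ for $k\ne o$. The model is correct.

**Above the threshold.** Choose $\ell$ with $\pi_\ell=\rho$. Take shape $(1,2\ell-1)$, set $y=o$, and set all other fillers to one token $u\ne o$. Ignoring the error term, positions $\ell+2$ and $\ell+3$ score $\rho$, and all others score at most $\rho_*$. If $\rho\ge(1+\epsilon)\rho_*$, this gap is at least $\epsilon(\rho+\rho_*)/3$, which dominates the error. Both token blocks at these two positions equal $\phi_u$. By (C.2), the model outputs $u$. ∎

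### C.2 Proof of Theorem 5

Row $k$ of the empirical $W_V/\eta_V$ is an average of vectors $(\mathbb I(o=k)-1/N)\bar x$. These have norm $O(1)$ and second moment $O(1/N)$. By (F2) and a union bound, with high probability every row of $W_V$ is within
$$C\eta_V\sqrt{\frac{\log N}{Nn_V}}=o(\beta a\lambda)$$
of its population value.

The empirical rows still sum to zero and have norm $O(\eta_V/N)$. Step 1 of Lemma 12 therefore applies, with an additional error $o(\lambda)$ in $W_{KQ}/\Lambda$. The bounds in (C.2) change by $o(1)$.

Condition on $W_V$. The matrices averaged in (B.3) have Frobenius norm $O(\beta)$. Sampling them changes $W_{KQ}/\Lambda$ by $O(1/(a\sqrt{n_{KQ}}))=o(\lambda)$ in root mean square. Since $\|x_t\|\le\sqrt3$, (C.1) holds with high probability for all test sequences at once. The rest of the proof is unchanged.

For necessity, suppose $n_V<N-M-1$. Then two tokens of $F$ never occur as labels in the first batch. Their rows of $W_V$ coincide, so neither is ever the unique maximizer. ∎

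## D Lower Bounds

The next lemma turns a comparison of scores into a wrong prediction. It does not require attention to be concentrated.

**Lemma 13 (Failure criterion).** *Let $N$ be large and $\pi_\ell=\rho\ge1/M$. Consider a sequence of shape $(1,2\ell-1)$ with $u:=z_{\ell+2}\ne o$, and put $v=\phi_o-\phi_u$. Suppose that*

1. *$\langle v,\phi_{z_t}\rangle\le0$ for all $t\ne3$;*
2. *$U_3\le U_{\ell+2}+\rho/4$ and $U_4\le U_{\ell+3}+\rho/4$;*
3. *$\theta\ge-\sqrt\rho/16$.*

*Then $f_o\le f_u$, so the model is incorrect on this sequence.*

**Proof.** Let $t\in\{3,4\}$ and $t'\in\{\ell+2,\ell+3\}$. By (B.5), $0\le\bar b(t')-\bar b(t)\le4\sqrt\rho$. Condition 3 then gives $P_{t'}-P_t\ge3\rho/4$. By condition 2 and Lemma 12, $\alpha_{\ell+2}\ge\alpha_3$ and $\alpha_{\ell+3}\ge\alpha_4$.

Unit norm gives $\langle v,\phi_o\rangle=-\langle v,\phi_u\rangle=\|v\|^2/2$. By (B.1) and condition 1,
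$$f_o-f_u\le\beta(\alpha_3+\alpha_4-\alpha_{\ell+2}-\alpha_{\ell+3})\|v\|^2/2\le0.\qquad∎$$

Condition 1 holds automatically wherever $z_t=u$.

### D.1 Proof of Theorem 6

**Every trigger resembles two fillers.** Set $\epsilon=72/\log N$. For $w\in\mathcal T$, define $B^{(w)}$ like $B_{\mathcal T}$, but omit the term $j=w$ from $\Gamma_{\mathcal T}$ and $m_{\mathcal T}$, keeping the factor $1/M$. This matrix depends only on $\mathcal T\setminus\{w\}$. It satisfies $\|B^{(w)}\|_*\le8$ and $\|B^{(w)}-B_{\mathcal T}\|=O(1/M)$. Lemma 10, applied to $B^{(w)}$, splits the vocabulary into at most $N^{1/3}$ cells.

Draw the triggers in order, and condition on all but one of them. The remaining trigger $w$ is uniform on $N-M+1$ available tokens, and its partition is now fixed. At most $2N^{1/3}$ available tokens lie in cells containing fewer than three available tokens. By a union bound, with probability $1-O(MN^{-2/3})$, every trigger shares its cell with two tokens of $F$.

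**Some trigger leaves the shortcut intact.** Put $\Delta=m_{\mathcal T}-m$. Since $\mathbb E\|\Delta\|^2\le1/M$, with high probability $\|\Delta\|^2\le M^{-1/2}$. Moreover,
$$\frac1M\sum_{w\in\mathcal T}\langle m_{\mathcal T}+m,\phi_w\rangle=2\big\|m+\tfrac34\Delta\big\|^2-\tfrac18\|\Delta\|^2 .$$
So some trigger $w$ satisfies $\langle m_{\mathcal T}+m,\phi_w\rangle\ge-M^{-1/2}/8$.

**The test sequence.** Take two tokens of $F$ in the cell of this $w$. Name them $o,u$ so that $\langle\phi_o-\phi_u,\phi_w\rangle\le0$. Given $q$, choose $\ell$ with $\pi_\ell=\rho$, and consider the sequence
$$(u,w,o,u,\dots,u,w)$$
of length $T_\ell$. Condition 1 of Lemma 13 holds by construction. By (B.6), the values $U_t$ for $t\ge2$ differ by $O(\epsilon+1/M)$. Since $m^\top$ is a row of $B^{(w)}$, we have $\theta\ge-M^{-1/2}/8-4\epsilon$. Conditions 2 and 3 therefore hold when $\rho\ge C(1/M+1/\log N)$. The high-probability events involved neither $q$ nor the learning rates. ∎

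### D.2 Proof of Theorem 7

Set $\epsilon=1/M$. We first choose the tokens of the test sequence, and then choose triggers that cannot distinguish them. Call a tuple $(o,u,w,w',y)$ *good for a token $j$* if the following hold, where $v=\phi_o-\phi_u$.

- **(a)** For each of the vectors $\phi_j,S\phi_j,m,Sm$, its inner products with the five embeddings differ by at most $\epsilon$. Also $\langle\phi_x,\phi_j+m\rangle\ge-\epsilon$ for each token $x$ of the tuple.
- **(b)** For $x\in\{w,w',y\}$, we have $|\langle v,H\phi_x\rangle|\le\epsilon$ and $\langle v,\phi_x\rangle\le0$.
- **(c)** $\langle\phi_w-\phi_{w'},H\phi_y\rangle\ge0$.

**Counting good tuples.** Draw $j$ and the five tokens independently and uniformly from $[N]$. For uniform $x$, the variable $\langle\phi_x,\phi_j+m\rangle$ has mean $2\|m\|^2\ge0$ and is at most $2$. It is therefore at least $-\epsilon$ with probability at least $\epsilon/3$.

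For each $j$, split the tokens $x$ satisfying this inequality into $O(\epsilon^{-4})$ classes, by rounding the four inner products in (a). Let $Q_j$ be a largest class. Then $\mathbb E|Q_j|/N\ge c\epsilon^5$. By Jensen's inequality, all five tokens lie in $Q_j$ with probability at least $c\epsilon^{25}$. This event implies (a).

Condition on this event and on $j$, so that the five tokens are i.i.d. in $Q_j$. For fixed $x$, the values $\langle\phi_o,H\phi_x\rangle$ and $\langle\phi_u,H\phi_x\rangle$ are i.i.d. in $[-2,2]$. They are within $\epsilon$ of each other with probability at least $\epsilon/5$. By symmetry between $o$ and $u$, a single $x$ satisfies both parts of (b) with probability at least $\epsilon/10$. Jensen's inequality over $(o,u)$ gives probability at least $(\epsilon/10)^3$ for all three. By symmetry between $w$ and $w'$, condition (c) costs at most a further factor of two.

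The tuple is thus good for $j$ with probability at least $c\epsilon^{28}$. Coincidences among the six tokens have probability $O(1/N)$, and $\epsilon^{28}N\ge M^2$. Hence some tuple of distinct tokens is good for at least $M-1$ tokens outside it. Let $\mathcal T$ consist of $w$ and $M-1$ such tokens.

**The test sequence.** Choose $\ell$ with $\pi_\ell=\rho$. Take shape $(1,2\ell-1)$ with trigger $w$ and label $o$. Set $z_{\ell+1}=w'$ and $z_{T-1}=y$, and set all other fillers to $u$.

Condition 1 of Lemma 13 follows from (b). For condition 2, consider $U_3-U_{\ell+2}$ and $U_4-U_{\ell+3}$. In (B.2), the triggers $j\ne w$ contribute $O(\epsilon)$ to each, by (a), and $j=w$ contributes $O(1/M)$. The last term of (B.2) contributes
$$-2\tau\langle v+\phi_w-\phi_{w'},H\phi_y\rangle\le\epsilon\qquad\text{and}\qquad-2\tau\langle v,H\phi_y\rangle\le\epsilon,$$
respectively, by (b) and (c). Finally, (a) and $\langle\phi_w,\phi_w+m\rangle\ge0$ give $\theta\ge-2\epsilon$. Lemma 13 applies whenever $\rho\ge C/M$. ∎

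## E Proofs for the Tradeoff

### E.1 Proof of Corollary 8

Theorem 6 forces $\rho\le C/K_*$. Since $\pi$ is a probability distribution, it has at least $1/\rho$ lengths in its support.

For the cost, note that $\sum_\ell\pi_\ell T_\ell=1/a$. By Markov's inequality, $\pi$ gives mass at least $1/2$ to lengths with $T_\ell\le2/a$. There are at most $1/a$ such lengths, so $\rho\ge a/2$. Jensen's inequality gives $\mathbb E[T^2]\ge a^{-2}\ge(2\rho)^{-2}\ge cK_*^2$.

For attainment, apply Theorem 4 with $\epsilon=1/2$, $d=\lceil C_{1/2}\log N\rceil$ and $K=\lceil4/\lambda\rceil\asymp K_*$. The distribution $q^K$ has $\rho\le\rho_*/2$, and its lengths are $O(K_*)$. Since $a,\lambda\gtrsim1/\log N$, Theorem 5 gives the sample sizes. ∎

### E.2 Proof of Theorem 9

**Lower bound.** Fix an admissible embedding, and let $\epsilon=c\rho$ with $c$ small. Both $\mathbb E\|m_{\mathcal T}-m\|^2$ and $\mathbb E\|\Gamma_{\mathcal T}-\Gamma_{[N]}\|_{\mathrm F}^2$ are at most $1/M$. So $\|B_{\mathcal T}-B_{[N]}\|=o(1)$ with high probability, uniformly in the embedding.

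For a uniform token $z$, the variable $\langle m,\phi_z\rangle$ has nonnegative mean and is at most one. At least a fraction $\epsilon/2$ of tokens therefore satisfy $\langle m,\phi_z\rangle\ge-\epsilon$. Apply Lemma 10 to $B_{[N]}$. Some cell contains a set $Q$ of these tokens with
$$|Q|/N\ge(\epsilon/2)e^{-24/\epsilon}.$$

A sequence of shape $(1,2\ell_*-1)$ has $2\ell_*+2$ free tokens, counting the trigger once. After averaging over $\mathcal T$, their law is within $o(1)$ in total variation of i.i.d. uniform tokens. Indeed, they are distinct with high probability, and all distinct tuples are equally likely.

Under the i.i.d. law, all these tokens lie in $Q$ with probability at least $e^{-C\ell_*/\rho}$. Condition on this event, and on the unordered pair formed by $o$ and $u=z_{\ell_*+2}$. Fix one order of the pair, and let $p$ be the fraction of $x\in Q$ with $\langle\phi_o-\phi_u,\phi_x\rangle\le0$. For the other order, the fraction is at least $1-p$. Condition 1 of Lemma 13 thus holds with probability at least
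$$\tfrac12\big(p^{2\ell_*}+(1-p)^{2\ell_*}\big)\ge2^{-2\ell_*}.$$

When $\|B_{\mathcal T}-B_{[N]}\|=o(1)$, condition 2 follows from (B.6), and condition 3 follows from $\theta\ge-2\epsilon-o(1)$. Also $o\ne u$ with high probability. The error is therefore at least $e^{-C\ell_*/\rho}-o(1)$.

**Upper bound.** We use a low-dimensional part for matching and a one-hot part for decoding. Let $r=\lfloor c_1/\rho\rfloor$ for a small constant $c_1$. Draw $\xi_z$ independently and uniformly from $\{\pm r^{-1/2}\}^r$, and set
$$\phi_z=(\xi_z,e_z)/\sqrt2 .$$
This embedding is always admissible. Use the standard rates. We may assume that $\rho$ is below a constant depending on $c_1$, since otherwise the claim is trivial for small $c$.

Here $r$ and $a$ are fixed as $N\to\infty$. With high probability, $m$, $m_F$ and $m_{\mathcal T}$ have norm $o(1)$. Likewise, $\Gamma_{\mathcal T}$, $\Sigma$ and $S$ are within $o(1)$ of $\mathrm{diag}(I_r/(2r),0)$ in operator norm. For the first block this is the law of large numbers, and the other blocks have norm $O(M^{-1/2})$. Lemma 12 now gives, with $\xi_{z_0}=0$,
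$$\frac{s_t}\Lambda=\frac{\langle\xi_{z_{t-1}},\xi_w\rangle}{4r}+O\Big(\rho+\frac\tau r+\frac1{r^2}\Big)+o(1).$$
Since $\tau\le\sqrt\rho$, the $O(\cdot)$ term is at most $1/(32r)$ when $c_1$ and then $\rho$ are small.

Suppose every non-trigger token $z$ in the test sequence satisfies $\langle\xi_z,\xi_w\rangle\le1/2$. Then the correct position leads by at least $1/(16r)-o(1)$ and receives attention $1-o(1)$. Put $\nu=\xi_o+\xi_w$. By Lemma 11, $f_k/\beta\le o(1)$ for triggers, and
$$f_k/\beta=\tfrac12\langle\xi_k,\nu\rangle+\tfrac12\mathbb I(k=o)+o(1)\qquad(k\in F).$$
We have $\langle\xi_o,\nu\rangle=\|\nu\|^2/2$, whereas $\langle\xi_k,\nu\rangle\le\|\nu\|\le(\|\nu\|^2+1)/2$. So $f_o/\beta$ exceeds every other normalized logit by at least $1/4-o(1)$.

Thus, on the high-probability event, the error for every shape is at most $L$ times the fraction of pairs $(w,z)\in\mathcal T\times F$ with $\langle\xi_z,\xi_w\rangle>1/2$. By Hoeffding's inequality, this fraction has expectation at most $e^{-r/8}$. Some deterministic choice of the $\xi_z$ therefore has $\mathbb E_{\mathcal T}\mathrm{Err}\le Le^{-r/8}+o(1)$. For $q^K$, take $\ell_*=4$ and $\rho=1/K$. ∎

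**Remark.** For one-hot embeddings in the same limit, Lemma 12 gives $U_t=o(1)$ and $\theta=o(1)$. On shape $(1,2\ell_*-1)$ with the standard rates, attention concentrates on positions $\ell_*+2$ and $\ell_*+3$. The model then outputs the filler $z_{\ell_*+2}$, so its error tends to one.
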